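# Learning Positive Functions at Optimal Rates with Adaptive Pseudo Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo mirror descent estimates a positive function from a data stream without projections. Its $\mathcal O(1/k)$ guarantee, due to Yang, Wang, Kiyavash and He, assumes global smoothness, a global Polyak-Łojasiewicz inequality, and uniform alignment between the pseudo-gradient and the gradient. These assumptions fail for nonparametric point process estimation. We prove a guarantee that needs only local conditions and tolerates an unknown alignment defect. Given pseudo-gradients with variances of order $D_j$ and defects $\beta_j$, a single run reaches the error $\min_j(\beta_j+D_j/N)$ after $N$ samples, up to a constant factor and an additive $\mathcal O(\log^2N/N)$. The objective may be nonconvex, and the leading term is optimal for every sequence of defects. For Poisson and multivariate Hawkes processes, we prove that the iterates enter and stay in a region where the local conditions hold. The last iterate then attains the minimax rate $N^{-2s/(2s+d)}$, with no logarithmic factor and no knowledge of the smoothness $s$.

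## 1 Introduction

Intensities and triggering functions of point processes must be positive, and they are often learned from data that arrive as a stream. Yang et al. [2019] proposed pseudo mirror descent for this task. A mirror map keeps the estimate positive, and a kernel turns the raw stochastic gradient, which contains Dirac masses, into a function.

Their main result (Theorem 6) bounds the expected suboptimality by $\mathcal O(1/k)$. Besides global smoothness and a Polyak-Łojasiewicz (PL) inequality, it requires an alignment condition of the form $\langle G,\mathbb Eg\rangle\ge c_1\|G\|^2$, where $G$ is the gradient and $g$ the pseudo-gradient. The integral operator of a bounded kernel is compact, so it cannot provide such a constant on all of $\mathcal L_2$. The PL inequality also fails globally for the Poisson and Hawkes likelihoods. The theorem therefore gives no unconditional guarantee for either problem, and the authors leave the convergence of their online Hawkes algorithm unproved.

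### 1.1 Rates for Pseudo-gradient Methods: Existing Results

**A fixed pseudo-gradient.** Pseudo-gradients go back to Poljak and Tsypkin [1973], and the analysis under PL follows Karimi et al. [2016]. For unbiased gradients, the resulting variance term is optimal [Masiha et al., 2026]. A fixed additive bias leaves an error floor [Ajalloeian and Stich, 2020, Demidovich et al., 2023]. The compressed and second-order versions of pseudo mirror descent of Chakraborty et al. [2020] likewise converge to a neighborhood of the optimum.

**Growing kernels.** Stochastic gradient descent on growing subspaces is minimax optimal for least squares [Zhang and Simon, 2022, Chen and Klusowski, 2024]. Bai et al. [2025] treat locally strongly convex losses, using a projection onto a ball and losing logarithmic factors. These guarantees tune the growth to the smoothness of the target; Chen and Klusowski discuss a Lepski-type rule as an extension.

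**Adaptive representations.** Csillag et al. [2026] refine the representation of a functional gradient until a computed bound on its relative error is small. This gives linear convergence under PL. When the gradient is seen only through samples, that error is unknown and refinement increases the variance.

**Batch estimation.** Model selection [Reynaud-Bouret and Schbath, 2010] and Bayesian methods [Donnet et al., 2020] achieve the usual nonparametric rates for Hawkes processes up to logarithmic factors. They use the whole data set at once.

### 1.2 Our Contribution

Theorem 3 replaces the PL and alignment conditions by one local inequality with an unknown defect. It shows that a single run competes with the best member of a family of pseudo-gradients, and Proposition 5 gives a matching lower bound. With one kernel embedding and no defect, we recover the $\mathcal O(1/N)$ rate (Remark 4).

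Theorem 6 removes the need to assume that the iterates stay in a good region. It covers the Poisson likelihood and the Hawkes likelihood, the latter from a single trajectory and despite its nonconvexity in the mirror variable.

The algorithm uses geometrically growing batches [Friedlander and Schmidt, 2012] and a form of the norm test [Byrd et al., 2012]. That test normally selects a batch size. Here it selects a kernel, in the spirit of Lepski [1991]. The main step in the proof is to show that the feedback between the selected kernel and the optimization error is stable.

## 2 Learning Positive Functions with Imperfect Alignment

We minimize $f$ over the positive functions in a Hilbert space $\mathcal H$, and denote the optimal value by $f^*$. Let $\Phi$ be a mirror map such that $\nabla\Phi^*$ has positive values. In the dual variable $\theta=\nabla\Phi(x)$, set
$$F(\theta)=f(\nabla\Phi^*(\theta)),\qquad G=\nabla F,\qquad \Delta=F-f^*.$$
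A pseudo mirror descent step in direction $g$ is $\theta\leftarrow\theta-\eta g$ [Yang et al., 2019, Lemma 2]. For the entropy, $x=e^\theta$ and the step is $x\leftarrow xe^{-\eta g}$.

Our conditions concern only a set $U$ of dual points.

**Assumption 1.** *There are constants $L,B$ such that, for $\theta,\theta'\in U$,*
$$F(\theta')\le F(\theta)+\langle G(\theta),\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2,\qquad \|G(\theta)\|^2\le B\Delta(\theta).$$

Global $L$-smoothness implies both inequalities, with $B=2L$.

### 2.1 Ladders of Pseudo-gradients

**Definition 1** (Ladder). *A ladder consists of subspaces $V_0\subset V_1\subset\cdots$ of $\mathcal H$, numbers $D_0\ge1$ and $D_{j+1}\ge2D_j$, and random directions $g_j(\theta)\in V_j$ that can all be computed from one sample. It may have finitely or infinitely many levels $j$. We write $m_j=\mathbb Eg_j$ and $\xi_j=g_j-m_j$.*

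Samples are independent and identically distributed.

**Assumption 2.** *There are constants $\sigma$ and $0<\gamma\le\min\{L,B\}$, and a nonincreasing sequence $\beta_j\ge0$, such that at every $\theta\in U\cap V_j$,*
$$\langle G,m_j\rangle\ge\gamma(\Delta-\beta_j)_+,\qquad \|m_j\|^2\le B\Delta,\tag{1}$$
$$\mathbb E\|\xi_j\|^4\le\sigma^4D_j^2,\qquad \mathbb E\langle\xi_j,v\rangle^2\le\sigma^2\|v\|^2\quad(v\in\mathcal H).\tag{2}$$

We call $\beta_j$ the *defect* of level $j$. The PL inequality together with uniform alignment gives $\beta_j=0$. The second part of (1) holds for stochastic gradients and kernel embeddings, although not for the sign of the gradient.

Let $P_j$ be the orthogonal projection onto $V_j$. For finite-dimensional $V_j$, $P_jG$ is the embedding of $G$ by the reproducing kernel of $V_j$.

**Example 1** (PL objectives). *If $\|G\|^2\ge\gamma\Delta$ on $U$ and $m_j=P_jG$, then (1) holds with $\beta_j=\gamma^{-1}\sup_U\|G-P_jG\|^2$, provided this is finite. The minimizer need not be unique.*

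Under a secant inequality, the defect depends only on the minimizer (see Appendix A for the proof).

**Lemma 2.** *Let $U$ be convex and contain a minimizer $\theta^*$ with $G(\theta^*)=0$. Suppose that, on $U$, $G$ is $L$-Lipschitz and $\langle G(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2$ with $0<\mu\le L$. If $m_j=P_jG$, then Assumption 1 and (1) hold with*
$$\gamma=\mu^2/L,\qquad B=2L^2/\mu,\qquad \beta_j=L^3\mu^{-2}\|\theta^*-P_j\theta^*\|^2 .$$

### 2.2 Adaptive Pseudo Mirror Descent: Algorithm and Theory

Choose $0<\eta\le\gamma/(4LB)$ and put $a=\eta\gamma\le1/4$. For an integer $n_0\ge\max\{16/a,D_0\}$, define
$$\kappa=64B^2/\gamma^2,\qquad n_{k+1}=\lfloor(1+a/8)n_k\rfloor,\qquad N_k=2\sum_{i<k}n_i .$$

---
**Algorithm 1** Adaptive Pseudo Mirror Descent

1. **Input:** $\theta_0\in V_0$ and nondecreasing level caps $\bar J_k$. Set $J_{-1}=0$.
2. **for** $k=0,1,\dots$ **do**
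3. &emsp;For $J_{k-1}<j\le\bar J_k$, let $\tilde g_{k,j}$ be the average of $g_j(\theta_k)$ over one batch of $n_k$ new samples.
4. &emsp;Let $J_k$ be the largest such $j$ with $n_k\|\tilde g_{k,j}\|^2\ge\kappa\sigma^2D_j$. If there is none, set $J_k=J_{k-1}$.
5. &emsp;Let $\hat g_k$ be the average of $g_{J_k}(\theta_k)$ over $n_k$ further samples.
6. &emsp;Set $\theta_{k+1}=\theta_k-\eta\hat g_k$ and $x_{k+1}=\nabla\Phi^*(\theta_{k+1})$.
---

The conditional mean of $\hat g_k$ is $m_{J_k}(\theta_k)$. So, on $U$, this is an instance of the algorithm of Yang et al. [2019]. The iterate $x_k$ uses $N_k$ samples, each read once.

We call the caps *admissible*, with constant $\Lambda$, if
$$D_{\bar J_k}\le n_k\qquad\text{and}\qquad n_k\beta_{\bar J_k}\le\Lambda D_j\ \text{ for all levels }j>\bar J_k.\tag{3}$$
The choice $\bar J_k=\max\{j:D_j\le n_k\}$ is always admissible, with $\Lambda=\beta_0$. Thus the algorithm needs no information about the defects.

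**An oracle inequality.** Our main result is proved in Appendix B.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and the caps are admissible. Let $T=\inf\{k:\theta_k\notin U\}$. There are random variables $Z_k\ge0$ with $\mathbb EZ_k\le\sigma^2\log_2(2n_k)$ such that, for all $1\le k<T$,*
$$f(x_k)-f^*\le C\left[\min_j\Big(\beta_j+\frac{D_j}{N_k}\Big)+\frac{n_0\Delta(\theta_0)+\sum_{i<k}Z_i}{N_k}\right].\tag{4}$$
*In particular,*
$$\mathbb E\big[(f(x_k)-f^*)\mathbf 1_{k<T}\big]\le C\left[\min_j\Big(\beta_j+\frac{D_j}{N_k}\Big)+\frac{n_0\Delta(\theta_0)+\log^2N_k}{N_k}\right].\tag{5}$$
*The constant $C$ depends only on $\gamma,B,L,\sigma,\eta,\Lambda$.*

If the assumptions are global, then $T=\infty$. If $\beta_j\asymp D_j^{-r}$ with $r>0$ and $D_{j+1}/D_j$ is bounded, the rate is $N_k^{-r/(1+r)}$, and the logarithmic term is of lower order.

**Remark 4** (The $\mathcal O(1/N)$ rate). *Suppose there is one level, $\beta_0=0$, and $U=\mathcal H$. Then we only need $\mathbb E\|\xi_0\|^2\le\sigma^2D_0$ in place of (2). By Assumption 1 and (1), $u_k=n_k\mathbb E\Delta(\theta_k)$ satisfies $u_{k+1}\le(1-a/4)u_k+2L\eta^2\sigma^2D_0$. Since $N_k\le32n_k/a$,*
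$$\mathbb Ef(x_k)-f^*\le\big(256L\sigma^2D_0/\gamma^2+o(1)\big)/N_k .$$
*This is the rate of Theorem 6 of Yang et al. [2019], with the same dependence on smoothness, variance and alignment.*

**Optimality.** Knowing the defects would not improve the leading term (see Appendix C).

**Proposition 5.** *Fix infinitely many nested spaces with dimensions $D_j$ as in Definition 1, and any nonincreasing sequence $\beta_j\ge0$. For every $N$ and every estimator $\hat\theta$ based on $N$ samples, some problem satisfies Assumptions 1 and 2 with $U=\mathcal H$ and $L=B=\gamma=\sigma^2=2$, and has*
$$\mathbb E\Delta(\hat\theta)\ge c\min_j(\beta_j+D_j/N),$$
*where $c>0$ is universal.*

## 3 Adaptive Pseudo Mirror Descent for Point Process Estimation

Let $\Omega$ be a disjoint union of $p$ copies of $(0,1]^d$, and let $\mathcal H=\mathcal L_2(\Omega)$. We use the entropy, so $x=e^\theta$ and $G=x\nabla f(x)$. Functions are bounded and measurable, and Hölder norms are taken on each copy. The following assumption collects what the two likelihoods have in common. It says nothing about the iterates.

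**Assumption 3.** *The objective is twice continuously differentiable, in the supremum norm, on functions with positive infimum. Its minimizer $x^*=e^{\theta^*}$ satisfies $\|\theta^*\|_{C^{s_0}}\le R$ for some $s_0\in(0,1]$. There are constants $M\ge e^R$, $c_0>0$, $C_0$ and $C(\ell)$ such that the following hold for every $\ell>0$ and all $x=e^\theta$, $x'$ with values in $[\ell,3M]$.*

*(a) $c_0\|u\|^2\le f''(x)[u,u]\le C(\ell)\|u\|^2$.*

*(b) $\nabla f(x)\ge0$ wherever $x\ge M$. Moreover, $\nabla f(x)=w_x\cdot(x-x^*)+r_x$ for functions satisfying*
$$w_x\ge c_0,\qquad \|w_{x^*}\|_{C^{s_0}}\le C_0,\qquad \|r_x\|_\infty\le C_0\|x-x^*\|.$$

*(c) $\|\nabla f(x)-\nabla f(x')\|_\infty+\|w_x-w_{x'}\|_\infty\le C(\ell)\|x-x'\|_\infty$.*

*(d) One sample provides a signed measure $\mathsf G_\theta$, with total variation $W$, such that*
$$\mathbb E\!\int v\,\mathrm d\mathsf G_\theta=\langle G(\theta),v\rangle,\qquad \mathbb E\Big(\int v\,\mathrm d\mathsf G_\theta\Big)^2\le C(\ell)\|v\|^2,\qquad \mathbb Ee^{\sqrt W/C(\ell)}\le C(\ell).$$

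**Deriving pseudo-gradients.** Fix a degree $q\ge0$ and a mesh $h$ with $1/h$ an integer. Let $V_0$ consist of the functions that are constant on grid cubes of side $h$. For $j\ge1$, let $V_j$ consist of the piecewise polynomials of degree at most $q$ on cubes of side $2^{-j}h$. Put $D_j=\dim V_j$, let $K_j$ be the kernel of $P_j$, and define
$$g_j(\theta)=\int K_j(\cdot,t)\,\mathsf G_\theta(\mathrm dt).$$
We start from $x_0\equiv1$. The caps are $\bar J_k=0$ for $k<k_0$, and
$$\bar J_k=\max\{j:D_j\le n_k^{d/(2s_0+d)}\}\qquad\text{for }k\ge k_0 .$$

**Global convergence.** The proof of the next theorem is in Appendix D.

**Theorem 6.** *Under Assumption 3, there are parameters $h,\eta,a,\kappa,\sigma,k_0$ and constants $c,C>0$, depending only on $d,p,q$ and the constants of that assumption, with the following properties.*

*(i) For each $n_0\ge C$ there is an event $\mathcal E$ of probability at least $1-e^{-n_0^c}$ such that, for all $k\ge1$,*
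$$\mathbb E\big[(f(x_k)-f^*)\mathbf 1_{\mathcal E}\big]\le C\left[\min_j\Big(\|\theta^*-P_j\theta^*\|^2+\frac{D_j}{N_k}\Big)+\frac{n_0+\log^2N_k}{N_k}\right].$$

*(ii) If also $\|\theta^*\|_{C^s}\le R_s$ for some $s\in[s_0,q+1]$, then*
$$\mathbb E\left[\mathbf 1_{\mathcal E}\,\sup_{k\ge1}\frac{f(x_k)-f^*}{N_k^{-2s/(2s+d)}+n_0/N_k}\right]\le C',$$
*where $C'$ depends in addition on $s$ and $R_s$.*

*(iii) Given a budget $N\ge C$, take $n_0=\lceil\max\{C,(\log N)^{1/c}\}\rceil$. Let $\hat x$ be the last iterate with $N_k\le N$, replaced by $1$ if it takes a value outside $[e^{-R-1},3M]$. Under the condition in (ii),*
$$\mathbb Ef(\hat x)-f^*\le C'N^{-2s/(2s+d)} .$$

The algorithm uses neither $s$ nor $R_s$. The exponent $s_0$ may be arbitrarily small, and $q$ arbitrarily large.

### 3.1 Learning Poisson Intensities

A sample is a realization $\{\tau_i\}$ of a Poisson process on $\Omega$ with intensity $x^*$. The objective and the raw gradient are
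$$f(x)=\int_\Omega(x-x^*\log x),\qquad \mathsf G_\theta=x(t)\,\mathrm dt-\sum_i\delta_{\tau_i}.$$
Hence $g_j$ is the pseudo-gradient of Yang et al. [2019] for the kernel $K_j$.

**Proposition 7.** *If $\|\log x^*\|_{C^{s_0}}\le R$, then Assumption 3 holds with constants depending only on $R,s_0,d,p$.*

### 3.2 Learning Multivariate Hawkes Processes

Consider a $p$-variate Hawkes process started from an empty history, with counting measures $\Pi_i$ and intensities
$$\nu_i+\sum_{l}\int y^*_{il}(t-t')\,\Pi_l(\mathrm dt').$$
The base rates $\nu_i>0$ are known, and the triggering functions vanish outside $(0,1]$. We assume
$$\|\log y^*_{il}\|_{C^{s_0}}\le R,\qquad \int_0^1y_{il}^*\le\Gamma_{il},\tag{6}$$
for a fixed matrix $\Gamma$ with spectral radius less than one.

**Samples from one trajectory.** Let $\tau$ be the first time at which a full unit has passed since the most recent event. No earlier event affects the intensities after $\tau$. By the strong Markov property of the driving Poisson measures, the process starts afresh at $\tau$. One trajectory therefore splits into observable, independent, identically distributed cycles, and we take a cycle as one sample. This use of regeneration follows Costa et al. [2020].

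**Deriving pseudo-gradients.** Fix $i$ and view $x=(y_{i1},\dots,y_{ip})$ as a function on $\Omega=\{1,\dots,p\}\times(0,1]$, extended by zero to other lags. If the events $e$ of a cycle have times $t_e$ and types $l_e$, put
$$S_u(t)=\sum_eu(l_e,t-t_e),\qquad \lambda_x=\nu_i+S_x,\qquad\lambda^*=\lambda_{x^*}.$$
The expected negative log-likelihood of a cycle and its raw gradient are
$$f(x)=\mathbb E\int_0^\tau(\lambda_x-\lambda^*\log\lambda_x)\,\mathrm dt,\qquad \int v\,\mathrm d\mathsf G_\theta=\int_0^\tau S_{xv}\Big(\mathrm dt-\frac{\Pi_i(\mathrm dt)}{\lambda_x}\Big).$$
As $x\to0$ through constants, $G\to0$ while $\Delta$ stays bounded away from zero. Thus no global PL inequality holds.

**Proposition 8.** *Under (6), Assumption 3 holds with $d=1$ and constants depending only on $R,s_0,\nu,\Gamma$.*

Propositions 7 and 8 are proved in Appendix E. The resulting rates are optimal, by the standard argument given in Appendix F.

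**Proposition 9.** *In either model, fix $s\ge s_0$ and add the constraint $\|\log x^*\|_{C^s}\le R_s$. Suppose that some constant function satisfies all constraints strictly. Then, for large $N$, every estimator based on $N$ samples has worst-case expected suboptimality at least $cN^{-2s/(2s+d)}$.*

In particular, no choice of pseudo-gradient can give an $\mathcal O(1/N)$ bound uniformly over these classes.

## 4 Conclusion

Pseudo mirror descent does not need uniformly aligned pseudo-gradients. A test on their norms balances an unknown defect against the variance at the optimal rate. For Poisson and Hawkes processes, this gives global, adaptive, minimax guarantees for a projection-free method that reads the data once.

The tuning still requires bounds on the curvature and the noise, and we have not optimized the constants. Section 3 also needs a known Hölder bound of some positive order on $\log x^*$, which excludes targets that vanish or jump inside $\Omega$.

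# Appendix

We write $\Delta_k=\Delta(\theta_k)$ and $e_k=\hat g_k-m_{J_k}(\theta_k)$. Unnumbered constants may change from line to line.

## A Proof of Lemma 2

Let $\delta=\theta-\theta^*$. Integration along segments gives the descent inequality and $\frac\mu2\|\delta\|^2\le\Delta\le\frac L2\|\delta\|^2$. Hence $\|P_jG\|^2\le\|G\|^2\le L^2\|\delta\|^2\le B\Delta$.

For $\theta\in V_j$, we have $\|\delta-P_j\delta\|=b_j:=\|\theta^*-P_j\theta^*\|$. Therefore
$$\mu\|\delta\|^2\le\langle P_jG,\delta\rangle+\langle G,\delta-P_j\delta\rangle\le(\|P_jG\|+Lb_j)\|\delta\|.$$
It follows that $\langle G,m_j\rangle=\|P_jG\|^2\ge\frac12\mu^2\|\delta\|^2-L^2b_j^2\ge\gamma(\Delta-\beta_j)$. The left side is also nonnegative. ∎

## B Proof of Theorem 3

### B.1 The Sampling Errors

Let $\xi^{(1)},\dots,\xi^{(n)}$ be independent copies of $\xi_j$ at a point of $U\cap V_j$, where $D_j\le n$. Let $X$ be $n$ times the squared norm of their average:
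$$X=\frac1n\sum_i\|\xi^{(i)}\|^2+\frac2n\sum_{i<l}\langle\xi^{(i)},\xi^{(l)}\rangle .$$
All summands are pairwise uncorrelated. By (2), $\mathbb EX\le\sigma^2D_j$ and $\mathbb E\langle\xi^{(1)},\xi^{(2)}\rangle^2\le\sigma^4D_j$. Thus
$$\operatorname{Var}X\le\sigma^4D_j^2/n+2\sigma^4D_j\le3\sigma^4D_j.$$
Since $(t-b)_+\le t^2/(4b)$ for $b>0$,
$$\mathbb E(X-2\sigma^2D_j)_+\le\mathbb E(X-\mathbb EX-\sigma^2D_j)_+\le\sigma^2 .$$

For $k<T$, let $Z_k$ be the sum of $(X-2\sigma^2D_j)_+$ over the averages computed in step $k$. For $k\ge T$, let $Z_k=0$. There are at most $\bar J_k+1\le\log_2(2n_k)$ averages. Conditioning on the samples that precede each batch gives $\mathbb EZ_k\le\sigma^2\log_2(2n_k)$. For $k<T$ and each tested $j$,
$$n_k\|\tilde g_{k,j}-m_j(\theta_k)\|^2\le2\sigma^2D_j+Z_k,\qquad n_k\|e_k\|^2\le2\sigma^2D_{J_k}+Z_k.\tag{7}$$

### B.2 The Main Proof

The rest of the argument is pathwise. Fix $k$ with $k+1<T$, and put
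$$H=B/\gamma^2,\qquad A_k=\max_{i\le k}n_i\Delta_i,\qquad \bar Z_k=\sum_{i\le k}Z_i .$$
Levels never decrease, so $\theta_k\in V_{J_{k-1}}$. Hence (1) applies at every level used in step $k$. Note also that $\kappa=64HB\ge64$.

**One step.** By Assumption 1 and (1),
$$\Delta_{k+1}\le\Delta_k-\eta\langle G,m_{J_k}\rangle+\eta\sqrt{B\Delta_k}\,\|e_k\|+L\eta^2(B\Delta_k+\|e_k\|^2).$$
Use $\sqrt{B\Delta_k}\|e_k\|\le\gamma\Delta_k/4+B\|e_k\|^2/\gamma$, together with $L\eta^2B\le a/4$ and $L\eta\le B/\gamma$. This gives
$$\Delta_{k+1}\le(1+a/2)\Delta_k-\eta\langle G,m_{J_k}\rangle+2aH\|e_k\|^2.\tag{8}$$

**The selected level is well aligned.** We claim that, for every $j\le\bar J_k$,
$$\langle G,m_{J_k}\rangle\ge\gamma\Big(\Delta_k-2\beta_j-H\,\frac{3\kappa\sigma^2D_j+2Z_k}{n_k}\Big).\tag{9}$$
For $j\le J_k$, this follows from (1) and $\beta_{J_k}\le\beta_j$.

For $j>J_k$, level $j$ was tested and failed. By (7),
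$$n_k\|m_j\|^2\le2\kappa\sigma^2D_j+4\sigma^2D_j+2Z_k\le3\kappa\sigma^2D_j+2Z_k.$$
Moreover,
$$\gamma(\Delta_k-\beta_j)\le\sqrt{B\Delta_k}\,\|m_j\|\le\frac\gamma2\Delta_k+\frac B{2\gamma}\|m_j\|^2,$$
so $\Delta_k\le2\beta_j+H\|m_j\|^2$. The right side of (9) is therefore nonpositive, while its left side is nonnegative by (1).

**The selected level has small variance.** If $J_k>0$, this level passed the test at some step $i\le k$. Then (1) and (7) give
$$\kappa\sigma^2D_{J_k}\le2Bn_i\Delta_i+4\sigma^2D_{J_k}+2Z_i.$$
In all cases, then, $\sigma^2D_{J_k}\le\sigma^2D_0+4(BA_k+\bar Z_k)/\kappa$. By (7) and the value of $\kappa$,
$$2Hn_k\|e_k\|^2\le\tfrac14A_k+4H\sigma^2D_0+4H\bar Z_k.\tag{10}$$

**Closing the recursion.** Define
$$Q_k=\min_{j\le\bar J_k}\big(2n_k\beta_j+4H\kappa\sigma^2D_j\big)+6H\bar Z_k.$$
Substituting (9) and (10) into (8) yields
$$n_k\Delta_{k+1}\le(1-a/2)n_k\Delta_k+\tfrac a4A_k+aQ_k\le(1-a/4)A_k+aQ_k.$$
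Since $n_{k+1}\le(1+a/8)n_k$,
$$n_{k+1}\Delta_{k+1}\le(1-a/8)A_k+2aQ_k\le\max\{A_k,16Q_k\}.$$
By induction, $A_k\le\max\{n_0\Delta_0,\,16\max_{i<k}Q_i\}$ for $1\le k<T$.

For $j>\bar J_i$, (3) gives $n_i\beta_{\bar J_i}+D_{\bar J_i}\le(1+\Lambda)D_j$. So removing the cap from the minimum costs only a constant factor. Since $n_i\le n_k$,
$$n_k\Delta_k\le n_0\Delta_0+C\min_j(n_k\beta_j+D_j)+C\sum_{i<k}Z_i\qquad(1\le k<T).\tag{11}$$

Finally, $n_0\ge16/a$ implies $n_{k+1}\ge(1+a/16)n_k$. Hence $n_k\le N_k\le32n_k/a$ and $k\le C\log N_k$ for $k\ge1$. Dividing (11) by $n_k$ proves (4), and taking expectations proves (5). ∎

## C Proof of Proposition 5

Let $F(\theta)=\frac12\|\theta-\theta^*\|^2$. Let a sample $\omega$ be $\theta^*$ plus standard Gaussian white noise, and take $g_j=P_j(\theta-\omega)$. The assumptions hold with the stated constants whenever $\|\theta^*-P_i\theta^*\|^2\le2\beta_i$ for all $i$.

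Let $j$ be the first index with $\beta_j\le D_j/N$. Put $b=\min\{\beta_{j-1},D_j/N\}$, with $\beta_{-1}=\infty$ and $V_{-1}=\{0\}$. Evaluating at $j$ and $j-1$ shows that $\min_i(\beta_i+D_i/N)\le2b$.

The space $V_j\ominus V_{j-1}$ has dimension at least $D_j/2$. Draw $\theta^*$ in this space with independent, equiprobable coordinates $\pm\sqrt{b/D_j}$. Each such $\theta^*$ meets the constraints, because $\|\theta^*\|^2\le\beta_{j-1}$.

The coordinates have magnitude at most $N^{-1/2}$. Any estimator therefore gets each sign wrong with probability at least the standard normal tail at $1$. Its Bayes risk is at least $cb$. ∎

## D Proof of Theorem 6

Put $\varepsilon=h^{s_0}$ and $\delta_k=\theta_k-\theta^*$. In D.1–D.3, constants are independent of $h$ and $\eta$ unless indicated. We choose $h$ first, then $\eta$ and a noise tolerance $\zeta\le\varepsilon$, then $k_0$, and finally $n_0$.

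### D.1 Local Conditions

The space $V_j$ has an orthonormal basis of functions $\phi$, each supported on one cube, with $\|\phi\|_\infty\le C\sqrt{D_j}$. Boundedly many of them share a cube. Rescaling to the unit cube also gives $K_j(t,t)\le CD_j$ and $\|P_ju\|_\infty\le C\|u\|_\infty$.

Let $U=\{\theta:\|\theta-\theta^*\|_\infty\le\rho\}$ with $\rho\le1$. On $U$, the values of $x$ lie in $[e^{-R-1},3M]$, and $\|\nabla f(x)\|_\infty\le C\rho$ by (c). We have
$$F''(\theta)[v,v]=f''(x)[xv,xv]+\langle\nabla f(x),xv^2\rangle.$$
By (a), we can fix $\rho$ so that $\mu\|v\|^2\le F''(\theta)[v,v]\le L\|v\|^2$ on $U$, for some $\mu,L>0$.

By (d), $m_j=P_jG$, so Lemma 2 applies and gives
$$\beta_j=C\|\theta^*-P_j\theta^*\|^2\le CD_j^{-2s_0/d},\qquad\beta_0\le C\varepsilon^2 .\tag{12}$$
Also $\|g_j\|\le CW\sqrt{D_j}$ and $\langle g_j,v\rangle=\int P_jv\,\mathrm d\mathsf G_\theta$, so (d) implies (2). This fixes $\gamma,B,\kappa,\sigma$.

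### D.2 Reaching the Neighborhood

Consider the flow $\dot\theta=-P_0G(\theta)$ in $V_0$, started at $\theta(0)=0$. Since $x=e^\theta$ is constant on each cube, the flow is equivalent to
$$\frac{\mathrm d}{\mathrm dt}\frac1x=P_0\nabla f(x).\tag{13}$$
By (b), $x$ never exceeds $M$. On a cube where $x\le e^{-R}$, the right side of (13) is at most $\|r_x\|_\infty\le C$. Hence $1/x\le e^R+Ct$, and the solution exists for all time.

Equation (13) is the mirror flow for Burg's entropy, an instance of the reparametrization principle of Amid and Warmuth [2020]. Accordingly, let $\bar x=P_0x^*$ and
$$\Psi=\int_\Omega\big(\bar x/x-1-\log(\bar x/x)\big)\ge0.$$
By (13) and the convexity in (a),
$$\dot\Psi=\langle\bar x-x,\nabla f(x)\rangle\le f(\bar x)-f(x).$$
Since $f$ is nonincreasing along the flow, $f(x(t))\le f(\bar x)+\Psi(0)/t\le f^*+C\varepsilon^2+C/t$. By (a), $\|x(t)-x^*\|\le C\varepsilon$ for $t\ge t_1:=\varepsilon^{-2}$.

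For such $t$, (b) and $\|\bar x-x^*\|_\infty\le C\varepsilon$ give
$$P_0\nabla f(x)=(P_0w_x)(x-\bar x+z),\qquad\|z\|_\infty\le C_1\varepsilon .$$
On any cube where $|x-\bar x|\ge2C_1\varepsilon$, the value $1/x$ therefore moves toward $1/\bar x$ at speed at least $c_0C_1\varepsilon$. At time $t_1$ it lies in $(0,e^R+Ct_1]$. So there is a time $t_2$, depending only on $h$ and the constants, after which $\|x-\bar x\|_\infty\le2C_1\varepsilon$. For small $h$, this implies
$$\|\theta(t)-\theta^*\|_\infty\le C_2\varepsilon\qquad(t\ge t_2).$$

Take $\eta\le1$ and $k_0=\lceil t_2/\eta\rceil$. The first $k_0$ updates are Euler steps for this flow, with errors $\eta e_k$. Within supremum distance $1$ of the trajectory on $[0,t_2+1]$, the values of $x$ lie in $[\ell_h,3M]$ for some $0<\ell_h\le e^{-R-1}$. There $P_0G$ is bounded and Lipschitz, by (c).

Suppose $k\le k_0$ and $\|e_i\|_\infty\le\zeta$ for $i<k$. The discrete Gronwall inequality gives
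$$\|\theta_k-\theta(k\eta)\|_\infty\le C_h(\eta+\zeta),$$
provided the right side is at most $1$. Here $C_h$ depends on $h$ but not on $\eta$ or $\zeta$. Choose $\eta,\zeta$ so that $C_h(\eta+\zeta)\le\varepsilon$. Then $\|\delta_{k_0}\|_\infty\le(C_2+1)\varepsilon$.

### D.3 Staying in the Neighborhood

Suppose $\theta_{k_0},\dots,\theta_k\in U$ and $\|e_i\|_\infty\le\zeta$ for $i\le k$. By (1), (8) and (12),
$$\Delta_{i+1}\le(1-a/2)\Delta_i+Ca\varepsilon^2\qquad(k_0\le i<k).$$
Hence $\Delta_k\le C\varepsilon^2$ and $\|\delta_k\|\le C\varepsilon$.

Let $w=(x^*)^2w_{x^*}$. This function has bounded $C^{s_0}$ norm and is at least some $c_1>0$. By (b) and (c),
$$\|G(\theta_k)-w\delta_k\|_\infty\le C(\|\delta_k\|+\|\delta_k\|_\infty^2).$$
The function $v=(P_0w)(\theta_k-P_0\theta^*)$ belongs to $V_{J_k}$ and satisfies $\|v-w\delta_k\|_\infty\le C\varepsilon$. Writing $P_{J_k}G=v+P_{J_k}(G-v)$, we obtain
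$$\|P_{J_k}G(\theta_k)-w\delta_k\|_\infty\le C(\varepsilon+\|\delta_k\|_\infty^2).$$
Taking $\eta\|w\|_\infty\le1$, we conclude that
$$\|\delta_{k+1}\|_\infty\le(1-c_1\eta)\|\delta_k\|_\infty+C_3\eta(\varepsilon+\|\delta_k\|_\infty^2).$$

Put $C_4=\max\{C_2+1,2C_3/c_1\}$, and choose $h$ so small that $C_4^2\varepsilon\le1$ and $C_4\varepsilon\le\rho$. The bound $\|\delta_k\|_\infty\le C_4\varepsilon$ then passes from $k$ to $k+1$.

We have proved the following, whatever levels the test selects.

> **Confinement.** If $\|e_i\|_\infty\le\zeta$ for all $i<k$, then $x_k$ has values in $[\ell_h,3M]$. If also $k\ge k_0$, then $\theta_k\in U$.

### D.4 The Good Event

From now on, constants may depend on $h,\eta,\zeta$. Let $\mathcal E=\{\|e_k\|_\infty\le\zeta\text{ for all }k\}$ and $b=2s_0/(2s_0+d)$. Take $n_0$ large enough that $D_0\le n_0^{1-b}$.

Condition on the samples before the update batch of step $k$, and suppose all earlier errors are at most $\zeta$. By confinement, (d) applies with $\ell=\ell_h$. Write $n=n_k$ and $D=D_{J_k}\le n^{1-b}$. For each basis function of $V_{J_k}$, let $Y_\phi=\sqrt D\int\phi\,\mathrm d\mathsf G_{\theta_k}$, with batch average $\bar Y_\phi$. Then
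$$\mathbb EY_\phi^2\le CD,\qquad|Y_\phi|\le CDW,\qquad\|e_k\|_\infty\le C\max_\phi|\bar Y_\phi-\mathbb EY_\phi|.$$

Replace $Y_\phi$ by $Y_\phi\mathbf 1\{W\le n^{b/2}\}$. By (d), this changes some sample of the batch with probability at most $Cn\exp(-cn^{b/4})$. It changes the mean by at most $Cn\exp(-cn^{b/4})$, which is negligible against $\zeta$ for large $n_0$.

The truncated variables are bounded by $Cn^{1-b/2}$ and have variance at most $Cn^{1-b}$. Bernstein's inequality and a union bound give
$$\mathbb P(\|e_k\|_\infty>\zeta\mid\text{past})\le Cn\exp(-cn^{b/4})+2n\exp(-cn^{b/2}).$$
Sum over the first step at which the tolerance is exceeded. Since the $n_k$ are strictly increasing, $\mathbb P(\mathcal E^c)\le\exp(-n_0^{b/5})$ for large $n_0$.

### D.5 The Rates

For $k\ge k_0$, we have $D_{\bar J_k}\asymp n_k^{1-b}$, because the ratios $D_{j+1}/D_j$ are bounded. By (12), $n_k\beta_{\bar J_k}\le Cn_k^{1-b}\le CD_j$ for $j>\bar J_k$. So the caps are admissible from step $k_0$ on.

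Apply Appendix B starting at $k_0$, conditionally on the earlier samples, and put $Z_i=0$ for $i<k_0$. On $\mathcal E$, this run never leaves $U$. Also, on $\mathcal E$, $\Delta_k\le C$ and $n_k\le Cn_0$ for $k\le k_0$. Inequality (11) thus gives, on $\mathcal E$ and for all $k\ge1$,
$$\Delta_k\le C\left[\min_j\Big(\|\theta^*-P_j\theta^*\|^2+\frac{D_j}{N_k}\Big)+\frac{n_0+\sum_{i<k}Z_i}{N_k}\right].$$
Taking expectations proves (i).

For (ii), Taylor's theorem gives $\|\theta^*-P_j\theta^*\|^2\le C'D_j^{-2s/d}$ for $j\ge1$. The minimum is then at most $C'N_k^{-\alpha}$, where $\alpha=2s/(2s+d)<1$. Since $N_k\ge n_i$ for $i<k$, and the $n_i$ grow geometrically,
$$\mathbb E\sup_kN_k^{\alpha-1}\sum_{i<k}Z_i\le\sigma^2\sum_in_i^{\alpha-1}\log_2(2n_i)\le C'.$$
This proves (ii).

For (iii), (a) shows that $f(\hat x)-f^*\le C$ always, so we may assume that $N$ is large. The last index $k$ then satisfies $k\ge k_0$ and $N<N_{k+1}\le3N_k$. On $\mathcal E$ we have $\hat x=x_k$, and $\mathbb P(\mathcal E^c)\le1/N$. By (ii), the risk is at most $C'(N^{-\alpha}+n_0/N)+C/N=\mathcal O(N^{-\alpha})$. ∎

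## E Proofs of Propositions 7 and 8

### E.1 Poisson Processes

Here $\nabla f(x)=(x-x^*)/x$ and $f''(x)[u,u]=\int x^*u^2/x^2$. So (a)–(c) hold with $M=e^R$, $w_x=1/x$ and $r_x=0$.

The variable $\int v\,\mathrm d\mathsf G_\theta$ has mean $\langle x-x^*,v\rangle$ and variance $\int v^2x^*$. The total variation $W$ is at most $3Mp$ plus a Poisson variable of bounded mean. This proves (d). ∎

### E.2 Three Facts about Hawkes Cycles

Let $\mathcal N$ be the number of events in a cycle. During the cycle, all true intensities are at most $C(1+\mathcal N)$.

**Exponential moment.** We show that $\mathbb Ee^{c\mathcal N}\le C$. In the cluster representation, immigrants arrive at rate $\sum_l\nu_l$. Their cluster sizes can be coupled below the sizes of independent Poisson branching processes with mean matrix $\Gamma$. These sizes have an exponential moment because $\Gamma$ has spectral radius less than one [Hansen et al., 2015, Lemma 1].

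Let $t_0$ be the first arrival and $Y_0$ its dominating cluster size. For $m\ge1$, let $Y_m$ be the total dominating size for immigrants in $(t_0+m-1,t_0+m]$. The $Y_m$ are independent and have exponential moments. For $m\ge1$ they are identically distributed, with $\mathbb P(Y_m=0)>0$.

Define $X_0=Y_0$ and $X_m=\max\{X_{m-1}-1,Y_m\}$, and let $m^*$ be the first zero of this chain. Then $Y_m\le m^*-m$ for all $m\le m^*$. A cluster of size $y$ lasts at most $y-1$, so there is no event in $(t_0+m^*-1,t_0+m^*]$. Consequently $\tau\le t_0+m^*$ and $\mathcal N\le\sum_{m\le m^*}Y_m$.

For small $c>0$,
$$\mathbb E[e^{cX_m}\mid X_{m-1}]\le e^{-c}e^{cX_{m-1}}+C.$$
From any finite set, the chain reaches $0$ in a fixed number of steps with probability bounded below. The geometric drift criterion [Meyn and Tweedie, 2009, Chapter 15] therefore gives $\mathbb E[e^{c'm^*}\mid X_0]\le Ce^{cX_0}$ for some $c'>0$. For small $\epsilon>0$, both terms in
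$$\mathbb P(\mathcal N>z)\le\mathbb P(m^*>\epsilon z)+\mathbb P\Big(\sum_{m\le\epsilon z}Y_m>z\Big)$$
then decay exponentially in $z$, which proves the claim.

**Pairs of events.** For measurable $\psi\ge0$ on $\mathbb R$,
$$\mathbb E\sum_{e\ne e'}\psi(t_e-t_{e'})\le C\int_{\mathbb R}\psi.\tag{14}$$
To see this, apply the compensation formula to the later event of each pair. With $\lambda_{\rm tot}$ the total intensity, the left side equals
$$\mathbb E\int_0^\tau\lambda_{\rm tot}(t)\sum_{t_e<t}\big(\psi(t-t_e)+\psi(t_e-t)\big)\,\mathrm dt\le C\,\mathbb E[\mathcal N(1+\mathcal N)]\int_{\mathbb R}\psi.$$

**Single-event cycles.** Let $E_l$ be the event that the cycle consists of one event, of type $l$. Then
$$\mathbb P(E_l)\ge\frac{\nu_l}{\sum_{l'}\nu_{l'}}\exp\Big(-\sum_{l'}(\nu_{l'}+\Gamma_{l'l})\Big)\ge c.$$
On $E_l$, we have $S_u(t_e+z)=u(l,z)$.

### E.3 Verification of Assumption 3 for Hawkes Processes

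Pathwise, $\lambda_x\ge\nu_i$ and $\|S_u\|_{\mathcal L_r}\le\mathcal N\|u\|_{\mathcal L_r}$ for $r=1,2,\infty$. These bounds and the moments of $\mathcal N$ justify differentiation under the expectation. Since $t_e+1\le\tau$ for every event,
$$\nabla f(x)(l,z)=\mathbb E\sum_{e:\,l_e=l}\Big(1-\frac{\lambda^*}{\lambda_x}\Big)(t_e+z),\qquad f''(x)[u,u]=\mathbb E\int_0^\tau\frac{\lambda^*S_u^2}{\lambda_x^2}\,\mathrm dt.$$

**Condition (a).** The upper bound follows from the pathwise bounds. Restricting the expectation to the disjoint events $E_l$ gives the lower bound $c\nu_i(\nu_i+3M)^{-2}\|u\|^2$.

**Condition (b).** For an event of type $l$, $\lambda_x(t_e+z)\ge x(l,z)$. Hence
$$\nabla f(x)(l,z)\ge\mathbb P(E_l)-C\,\mathbb E[\mathcal N(1+\mathcal N)]/x(l,z).$$
The constants here do not involve $M$. Choose $M\ge e^R$ so that this is nonnegative for $x(l,z)\ge M$.

Next, write $1-\lambda^*/\lambda_x=S_{x-x^*}/\lambda_x$ and separate the contribution of $e$ itself. This gives the required decomposition, with
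$$w_x(l,z)=\mathbb E\sum_{e:\,l_e=l}\frac1{\lambda_x(t_e+z)},\qquad r_x(l,z)=\mathbb E\sum_{e:\,l_e=l}\sum_{e'\ne e}\frac{(x-x^*)(l_{e'},z+t_e-t_{e'})}{\lambda_x(t_e+z)}.$$
Restricting to $E_l$ gives $w_x\ge c/(\nu_i+3M)$. Inequality (14), applied to $\psi(t)=\sum_{l'}|x-x^*|(l',z+t)$, gives $\|r_x\|_\infty\le C\|x-x^*\|_{\mathcal L_1}\le C\|x-x^*\|$.

The same separation and (14) bound $|w_{x^*}(l,z)-w_{x^*}(l,z')|$ by
$$C|x^*(l,z)-x^*(l,z')|+C\sum_{l'}\int_{\mathbb R}|x^*(l',t+z)-x^*(l',t+z')|\,\mathrm dt\le C|z-z'|^{s_0}.$$
The jumps of the zero extension at $0$ and $1$ contribute only $C|z-z'|$ to the integral.

**Condition (c).** This follows from $|1/\lambda_x-1/\lambda_{x'}|\le\nu_i^{-2}\mathcal N\|x-x'\|_\infty$ and the moments of $\mathcal N$.

**Condition (d).** We have $W\le C\mathcal N^2$, which gives the exponential moment of $\sqrt W$. Also,
$$\int v\,\mathrm d\mathsf G_\theta=\int_0^\tau S_{xv}\Big(1-\frac{\lambda^*}{\lambda_x}\Big)\mathrm dt-\int_0^\tau\frac{S_{xv}}{\lambda_x}\big(\Pi_i(\mathrm dt)-\lambda^*\mathrm dt\big).$$
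The first term has mean $\langle G(\theta),v\rangle$ and absolute value at most $C\mathcal N(1+\mathcal N)\|v\|$. The second is a martingale integral with a predictable integrand. It has mean zero and second moment
$$\mathbb E\int_0^\tau\frac{\lambda^*S_{xv}^2}{\lambda_x^2}\,\mathrm dt=f''(x)[xv,xv]\le C\|v\|^2.$$
This proves (d). ∎

## F Proof of Proposition 9

In the Hawkes model, hold the other rows of triggering functions fixed. In both models, the likelihood formula shows that the Kullback-Leibler divergence between the one-sample laws under $x^*$ and $x$ equals $f(x)-f^*$. By (a), this is at most $C\|x-x^*\|^2$ within the class.

For an arbitrary nonnegative estimate $\hat x$, we also have
$$f(\hat x)-f^*\ge c\|\min\{\hat x,M\}-x^*\|^2 .\tag{15}$$
Indeed, the integrand $\lambda-\lambda^*-\lambda^*\log(\lambda/\lambda^*)$ is nonnegative, increases for $\lambda\ge\lambda^*$, and dominates $c(\lambda-\lambda^*)^2$ on bounded ranges. For Poisson processes apply this with $\lambda=\hat x$. For Hawkes processes, first restrict to the events $E_l$.

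Let $m=\lceil N^{1/(2s+d)}\rceil$. To the logarithm of the interior constant function, add any subset of $m^d$ disjoint smooth bumps of width $1/m$ and height $\epsilon m^{-s}$. For small fixed $\epsilon$, all resulting functions lie in the class.

The Varshamov-Gilbert bound provides at least $2^{m^d/8}$ of them with pairwise squared distances between $c\epsilon^2m^{-2s}$ and $C\epsilon^2m^{-2s}$. Their $N$-sample divergences are at most $C\epsilon^2m^d$. For small $\epsilon$, Fano's inequality [Tsybakov, 2009, Chapter 2] gives a squared $\mathcal L_2$ risk of at least $cm^{-2s}$. Together with (15), this proves the proposition. ∎
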